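# The Price of Backpropagation over Time-Varying Directed Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how many communication rounds are needed to differentiate a decentralized computation over a directed network. The hyper-gradient of a training run is defined without convexity, but backpropagation must send every adjoint against the link that carried the forward message. We introduce the *reversal number* χ, the value of a linear program on the cycles of the network. On every strongly connected network of $n$ clients, a $T$-round computation can be differentiated in $O(\chi(T+n))$ rounds. Our main theorem is a converse for every such network: once $T$ and the dimension are polynomially large, $\tilde\Omega(\chi T)$ rounds are necessary, even for relative error $1/2$. It holds for all protocols, with arbitrary coding and unlimited local computation. On bounded-degree networks it already holds for stochastic gradient push. Both bounds extend to time-varying networks whose links recur. When links do not recur, routing can be far from optimal. We give a coded method that, in exponentially large dimension, differentiates over unknown, sparse, well-mixing networks with polylogarithmic overhead.

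## 1 Introduction

### 1.1 Background

On one machine, a gradient costs a constant multiple of a function evaluation [2]. This *cheap gradient principle* underlies hyper-parameter tuning [3] and influence estimation [4]. In decentralized federated learning (FL), the scarce resource is communication. We ask whether the principle holds for this resource.

Terashita and Hara [1] treated an important special case. Their Hyper-Gradient Push (HGP) differentiates the optimum of a strongly convex consensus problem over time-varying directed networks, using only vector messages. They describe that optimum through the averaging operator, which equals its own transpose. The backward pass is therefore another sequence of averages.

They left non-convex losses as future work. For such losses, the trained model depends on the run that produced it, so the natural hyper-gradient is the derivative of the run. This raises two questions.

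**Cost of reversal.** A run over one-way links has no symmetry to exploit. Must its adjoints really travel back, or can another reformulation avoid this?

**Links that disappear.** In a time-varying network, a link used during training may never return, and future links may be unknown. Can differentiation still be cheap?

*Table 1: Communication rounds for a hyper-gradient. Conditions on the dimension and on $T$ appear in Section 3.*

| | Differentiates | Network | Rounds |
|---|---|---|---|
| HGP [1] | Consensus optimum | Time-varying directed | One Push-Sum per iteration |
| Backpropagation | Any run | Static undirected | $T$ |
| **Theorems 1, 2** | Any run | Every strongly connected digraph | $\tilde\Theta(\chi T)$ |
| **Corollary 2** | Any run | Links recur within $B$ rounds | $\tilde\Omega(\chi T/B)$ to $O(B\chi T)$ |
| **Theorem 3** | Any run | Unknown, sparse, mixing in $S$ rounds | $\tilde O(ST)$ |

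### 1.2 Our Contributions

- We determine the price of differentiation on every strongly connected digraph, up to logarithmic factors. Backpropagation along well-chosen cycles is optimal. Sketching Jacobians, forward-mode differentiation and network coding cannot improve on it by more than these factors.
- We introduce a lower-bound method that charges an arbitrary protocol for bandwidth and delay together. There are networks where either consideration alone gives a constant, while the true overhead is $\tilde\Theta(n^{1/3})$.
- We show that unpredictable links change the answer. On the random one-peer network, forwarding adjoints has overhead $\Omega(n)$, while coding has polylogarithmic overhead in sufficiently high dimension.

**Notation.** A link $e=(i,j)$ goes from client $i$ to a different client $j$. The links entering and leaving $j$ form $\mathrm{in}(j)$ and $\mathrm{out}(j)$. Cycles are directed and simple. For link weights $y$, put $y(C)=\sum_{e\in C}y_e$. Brackets $[z_e]_e$ denote concatenation. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide logarithmic factors and the word length.

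## 2 Preliminaries

### 2.1 Time-Varying Directed Networks and Push-Sum

There are $n\ge2$ clients, and $\mathcal E(s)$ is the set of links in round $s$. Each link carries $d$ words per round. The sequence of graphs is independent of the clients' data and coins. We consider static networks and two kinds of time variation.

**Assumption 1 (Recurrent links).** There is a known strongly connected graph $\mathcal G=([n],\mathcal E)$ such that the union of $\mathcal E(s)$ over any $B$ consecutive rounds equals $\mathcal E$.

Let $\Theta(s)$ be the Push-Sum matrix. Its $j$-th column is the uniform distribution on $j$ and its out-neighbors in round $s$.

**Assumption 2 (Mixing).** Every product of $S$ consecutive Push-Sum matrices has all entries at least $\delta/n$. Every product of at most $S$ consecutive ones has all row sums at most $1/\delta$.

### 2.2 Decentralized Computations

Client $i$ has a hyper-parameter $\lambda_i$. In round $t=1,\ldots,T$, it sends a vector $x_e^{(t)}\in\mathbb R^d$ on each outgoing link $e$. This vector is a differentiable function of $\lambda_i$ and the vectors received earlier. The outer cost is $f=\sum_i f_i$, where $f_i$ is a differentiable function of $\lambda_i$ and everything client $i$ receives. These local functions contain the clients' data and are private.

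The main example is stochastic gradient push (SGP) [5, 6]:

$$
z_i\leftarrow\sum_j\Theta_{ij}(t)\Big(z_j-\eta\,\partial_xg_j(z_j/\omega_j,\lambda_j;\xi_j^{(t)})\Big),\qquad \omega_i\leftarrow\sum_j\Theta_{ij}(t)\,\omega_j . \tag{1}
$$

### 2.3 Hyper-Gradient Computation

After the run, client $i$ wants $\mathrm d_{\lambda_i}f$. Reverse-mode differentiation computes the *adjoint* of each message. For $e\in\mathrm{in}(j)$, with Jacobians written in transposed form, it is

$$
u_e^{(t)}=\partial_{x_e^{(t)}}f_j+\sum_{t'>t}\ \sum_{e'\in\mathrm{out}(j)}\big(\partial_{x_e^{(t)}}x_{e'}^{(t')}\big)\,u_{e'}^{(t')}. \tag{2}
$$

A client obtains its hyper-gradient locally from the adjoints of the messages it sent.

A *protocol* is any randomized procedure executed after the run. Each client starts with full knowledge of its own local functions and of the forward messages it saw. Local computation is unlimited. For lower bounds, words have $b$ bits, so each link carries an arbitrary string of $bd$ bits per round.

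## 3 Differentiating a Run over Directed Networks

### 3.1 Main Challenge

For $e=(i,j)$, the adjoint $u_e^{(t)}$ is produced by $j$ and needed by $i$. Its return path forms a cycle with $e$. Short cycles may share a bottleneck, while long cycles delay all dependent adjoints.

An arbitrary protocol need not follow (2). It can send information about Jacobians in advance, refine estimates gradually, or mix different adjoints. A lower bound must recover a notion of sending and arrival time from such a protocol.

### 3.2 The Reversal Number

Let $\mathcal G$ be strongly connected. For each link $e$, choose a distribution $\pi_e$ on the cycles through $e$. For each client, choose a time offset $\phi_i\in\mathbb R$.

**Definition 1.** The *reversal number* $\chi(\mathcal G)$ is the least χ for which some such choice satisfies

$$
\sum_{e'}\Pr_{C\sim\pi_{e'}}[e\in C]\le\chi,\qquad
\mathbb E_{C\sim\pi_e}|C|\le\chi+\phi_i-\phi_j\qquad\text{for all }e=(i,j). \tag{3}
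$$

The first constraint bounds congestion. The second bounds the average return delay along forward cycles, where the offsets cancel. We have $2\le\chi\le|\mathcal E|$. Writing the return paths as flows makes χ computable in polynomial time.

A *circulation* is a nonnegative link weighting with equal inflow and outflow at every client.

**Lemma 1.** We have

$$
\chi=\max_{y,\mu}\ \sum_e\min_{C\ni e}\big(y(C)+\mu_e|C|\big),
$$

where $y\ge0$, μ is a circulation, and $\sum_e(y_e+\mu_e)=1$.

### 3.3 Optimal Backpropagation over Recurrent Links

> **Algorithm 1: Cycle Backpropagation**
>
> 1. Solve (3) with $\min_i\phi_i=0$. Condition each $\pi_e$ on having length at most twice its mean. Set $L=\lceil4\chi\rceil$.
> 2. For each $e$ and $C$, reserve $\lceil\pi_e(C)d/L\rceil$ words per round on every link of $C\setminus e$.
> 3. For $t=T,\ldots,1$, client $j$ evaluates (2) at time $2L(T-t)+\lceil2\phi_j\rceil$. It streams each adjoint through the reserved paths during the next $L$ rounds.

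**Theorem 1.** Let $\mathcal G$ be static and strongly connected, and let $d\ge6|\mathcal E|$. Algorithm 1 differentiates every $T$-round computation in at most $10\chi(T+n)$ rounds. Its output equals that of centralized backpropagation in the same arithmetic.

Our main result shows that no protocol does substantially better, on any network.

**Theorem 2.** There are absolute constants $c,c_0>0$ with the following property. Let $\mathcal G$ be static and strongly connected, and let $T\ge100n^4$, $b\ge1$ and $d\ge(nTb)^{c_0}$. There is a distribution over linear $T$-round computations such that every protocol whose concatenated output $\hat v$ satisfies

$$
\Pr\Big[\|\hat v-\mathrm d_\lambda f\|\le\tfrac12\|\mathrm d_\lambda f\|\Big]\ge\tfrac23
$$

uses at least

$$
\frac{c\,\chi(\mathcal G)\,T}{b\,\log n\,\log(nT)\,\log\log(nT)}
$$

rounds.

The backward recursion of the hard computation preserves mean-square norms, including those of rounding errors. Algorithm 1 therefore solves it with $O(\log(nTd))$-bit words, and the two theorems match up to logarithmic factors.

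The proof has three steps. First, we measure a client's knowledge of an adjoint through the leading eigenspace of its posterior second moment. A private Gaussian Jacobian maps the unknown part to a nearly fresh Gaussian vector. Second, we show that these fresh vectors must be delivered with small average delay. Third, we record each delivery by an arc pointing backward in time. A feedback arc set in the resulting graph turns the dual solution of Lemma 1 into an information bound.

**Corollary 1.** If all in- and out-degrees are at most Δ, Theorem 2 holds for SGP on quadratic, possibly non-convex, instance losses, with the bound divided by $O(\Delta^3)$.

**Corollary 2.** Under Assumption 1, $O(B\chi(T+n))$ rounds suffice when $d\ge6|\mathcal E|$. For every such sequence of graphs, Theorem 2 holds with $T$ replaced by $\lfloor T/B\rfloor$ in its hypotheses and bound.

### 3.4 Coded Backpropagation over Unpredictable Links

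Now suppose that links need not recur. Clients know $n,S,\delta$ and their own indices, and share public coins. A sender knows its current out-degree and can place different words on its outgoing links. It does not know where these links lead.

Words sent by random walks usually reach the wrong clients. The following algorithm uses those copies as side information. It delivers one $d$-word vector from each client to a distinct addressee. A word has *type* $J$ if all clients in $J$ need it. Fix a power of two $q\le n$.

> **Algorithm 2: Coded Return**
>
> 1. Move each word to a uniformly random client, its *keeper*.
> 2. For $j=1,2,4,\ldots,q/2$:
>    - Scatter copies of each word of type $J$, where $|J|=j$, to a random $j$-set $J'$ disjoint from $J$.
>    - Each keeper pairs a word of type $J$ seen by $J'$ with a word of type $J'$ seen by $J$. It replaces them by their XOR, of type $J\cup J'$.
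> 3. Flood all remaining and unmatched words. Decode in reverse order.

Each stage doubles the number of copies per word and halves the number of words, so the load stays level.

**Theorem 3.** Suppose Assumption 2 holds and the forward run has in- and out-degrees at most Δ. For an absolute constant $c_0$, let

$$
d\ge(2en/q)^q\big(nS\delta^{-1}\log_2(2T/\epsilon)\big)^{c_0}.
$$

With probability at least $1-\epsilon$, every client obtains the output of centralized backpropagation within

$$
O\Big(T\Delta S\big(\delta^{-2}\log^2n+n/q\big)\Big)
$$

rounds. In particular, overhead $O(\Delta S\delta^{-2}\log^2n)$ is attainable when $d$ is at least $6^n$ times the polynomial factor above.

## 4 Related Work

**Hyper-gradients over networks.** HGP [1] and the first-order method FAB [7] handle bilevel problems over time-varying directed graphs. Liang, Song and Yuan [8] obtain averaging and optimization without out-degree information. These works concern consensus solutions. Differentiation of a training run is standard on one machine [3, 4], and Zhu et al. [9] study how influence propagates through a decentralized run. We know of no earlier characterization of its communication cost.

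**Routing and coding.** For directed networks with symmetric demands, routing achieves capacity up to polylogarithmic factors [12]. Shanmugam, Asteris and Dimakis [13] relate coding bounds to feedback arc sets. Haeupler, Wajc and Zuzic [14] bound the coding advantage for completion times in undirected networks. These works assume independent messages available from the start. Our messages depend on one another, and the protocol need not compute them at all. Covers by short, uncongested cycles appear in Parter and Yogev [15]. We use the rounding theorem of [10, 11], and the overall strategy is related to lower bounds for pointer chasing [17].

**Using overheard messages.** The XOR step of Algorithm 2 comes from broadcasting with delayed feedback [20] and coded caching [21]. Random intermediate holders come from [23]. We double the audience at each stage and implement the stages with Push-Sum walks. For comparison, uncoded relaying in the random-contact model of Neely and Modiano [22] has a delay-to-throughput ratio of order at least $n$.

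## 5 Examples

**Standard topologies.** Bidirectional networks have $\chi=2$. The directed ring has $\chi=n$, and the directed square torus has $\chi=\sqrt n$. In both, χ is at least the shortest cycle length, and the ring itself or the rows and columns attain it.

The exponential graph used for SGP [6] has $n=2^h$ and links $i\to i+2^k \bmod n$. A jump $2^k$ is closed by the jumps $2^k,2^{k+1},\ldots,2^{h-1}$, which gives $\chi\le h+1$. Its one-peer schedule has $B=h$, so differentiation is cheap.

**Cheap averaging, expensive differentiation.** Take two bidirectional complete binary trees. Join corresponding leaves from the first tree to the second, and join the roots in the opposite direction. Exact averaging takes $O(\log n)$ rounds. Every cycle through a leaf-to-leaf link uses the root link, so $\chi=\Theta(n)$. By Corollary 1, differentiating SGP has overhead $\tilde\Theta(n)$.

**Bandwidth and delay together.** This example is in the spirit of [16]. Take $k\ge3$ bidirectional rings of length $k^2$, and call every $k$-th vertex a station. Add a one-way express link from each station to the next. Add a bidirectional ring of $k$ hubs, and join the $l$-th hub in both directions to the $l$-th station of every ring.

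Returning along the large rings gives congestion 3. Returning through the hubs gives cycles of length 4. Now put $\mu_e=1/(2k^2)$ on express links and $y_e=1/(4k)$ on hub-to-hub links. A cycle through an express link either uses a hub-to-hub link or has length at least $k$. Lemma 1 gives $\chi\ge k/4$, and the large rings give $\chi\le k+1$. Thus $\chi=\Theta(n^{1/3})$.

**Random one-peer network.** Let every round use a fresh uniform permutation. A Push-Sum step halves the expected squared norm of a zero-sum vector. Hence Assumption 2 holds throughout the execution, with high probability, for $\delta=1/2$ and $S=O(\log(nT))$. Theorem 3 gives overhead $O(\log^2n\log(nT))$. A word that is merely forwarded reaches its addressee with probability at most $1/(n-1)$ per transmission, so uncoded forwarding has overhead $\Omega(n)$.

## 6 Conclusion

Up to logarithmic factors, the price of differentiating long, high-dimensional computations on a fixed directed network is its reversal number. The cheap gradient principle therefore holds precisely when links can be closed by uncongested cycles that are short on average. For unpredictable links, fast mixing can replace such cycles, at the cost of coding and high dimension.

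# Appendix

## Limitation and Future Work

Theorem 2 concerns worst-case computations, and its polynomial thresholds are not optimized. Particular runs, such as contractive ones, may be cheaper to differentiate. Corollary 2 leaves a gap of $B^2$ beyond logarithmic factors. The polylogarithmic overhead in Theorem 3 uses exponential dimension. The optimal overhead on unpredictable networks in polynomial dimension remains open.

## A Proofs of Lemma 1 and Theorem 1

**Lemma 1.** Attach multipliers $y_e,\mu_e\ge0$ to the constraints (3). Minimizing the Lagrangian over χ forces $\sum_e(y_e+\mu_e)=1$. Minimizing over φ forces μ to be a circulation. Minimizing over each $\pi_e$ gives the stated objective. Linear programming duality completes the proof. ∎

**Theorem 1.** For optimal χ and φ, choose a vertex of the feasible polytope of π. It has at most $3|\mathcal E|$ nonzero entries. By Markov's inequality, the conditioning in Step 1 at most doubles each probability. Each link therefore reserves at most $2\chi d/L+3|\mathcal E|\le d$ words per round. The paths for $e$ together accept $d$ words in $L$ rounds.

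For $e=(i,j)$, these paths have length at most $2(\chi+\phi_i-\phi_j)$. Thus $u_e^{(t)}$ reaches $i$ by time

$$
2L(T-t)+1+L+2\chi+2\phi_i\le2L(T-t+1)+\lceil2\phi_i\rceil,
$$

which is when $i$ first needs it. Since $\phi_j\le\phi_i+\chi$ along each link, $\max_i\phi_i\le n\chi$. The total time is at most $2LT+2n\chi+1\le10\chi(T+n)$. ∎

## B Proof of Theorem 2

### B.1 Preliminary

Let $\gamma=N(0,I_d/d)$. Write $D(w\mid Z)$ for the relative entropy of the conditional law of $w$ given $Z$ with respect to γ. We use four known facts.

**(F1) Rectangle property.** Suppose parties with independent inputs make successive announcements, each a function of the speaker's input and earlier announcements. Given the announcements, the inputs remain independent. Each input has its prior law conditioned on consistency with its owner's announcements.

**(F2) Transport inequality [19].** For every law ν on $\mathbb R^d$, $W_2^2(\nu,\gamma)\le(2/d)\,\mathrm{KL}(\nu\|\gamma)$. The squared norm of the mean of ν obeys the same bound.

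**(F3) Entropic Brascamp–Lieb inequality (cf. [18]).** Let $Y$ be a random $d\times m$ matrix. Let ξ be an independent vector with $\mathbb E\xi\xi^\top\preceq\kappa' I$. Then

$$
\mathbb E\Big[\|\xi\|^2\,D\big(Y\xi/\|\xi\|\ \big|\ \xi\big)\Big]\le\kappa'\,\mathrm{KL}\big(\mathrm{law}(Y)\,\|\,\gamma^{\otimes m}\big).
$$

To see this, let $Z$ be the score matrix of $Y$ relative to the Gaussian. The relative Fisher information of $Y\xi/\|\xi\|$ is at most $\mathbb E_Y\|Z\xi\|^2/\|\xi\|^2$. Averaging gives the inequality for Fisher information. Integrating along the Ornstein–Uhlenbeck flow gives it for entropy.

**(F4) Feedback arc sets [10, 11].** Consider a digraph on $V\ge3$ vertices with nonnegative arc costs and lengths. If every cycle has length at least 1, some arc set meets every cycle and has cost at most $O(\log V\log\log V)\sum(\text{cost}\times\text{length})$.

Fix the coins so that the protocol is deterministic and succeeds with probability at least $2/3$ on the distribution below. Let it use $R$ rounds. Since $\chi\le n^2$, we may assume $R\le n^2T$.

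Put $N=nTb$, $\theta=N^{-c_1}$, $p=\lceil N^{c_2}\rceil$ and $\kappa=4/p$. We write $o$ for any error bounded in absolute value by

$$
N^{O(1)}\big(\theta+1/(\theta\sqrt p)+p/\sqrt d\big),
$$

where the exponent is absolute. Choose $c_1$, then $c_2$, then $c_0$ sufficiently large. Every such error below is then smaller than $10^{-3}$.

### B.2 The Hard Computation

Take an optimal pair in Lemma 1. Summing one cycle through each link and normalizing gives a circulation of mass 1 with all entries at least $n^{-3}$. Halve the optimal circulation, and add a multiple of this one to reach mass 1. We obtain $y$ and a circulation μ with

$$
\sum_ey_e\le1,\quad\sum_e\mu_e=1,\quad\mu_e\ge\frac1{2n^3},\quad
\chi\le\sum_e\min_{C\ni e}\big(y(C)+2\mu_e|C|\big). \tag{4}
$$

Let $\mu_j$ be the flow through $j$. An *item* is a pair $\alpha=(e,k)$, where $e=(i,j)$ and $1\le k\le T$ is its level. Its *owner* is $j$ and its *receiver* is $i$. Define

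$$
z_\alpha=A_\alpha v_\alpha,\qquad
v_\alpha=\Big[\sqrt{\mu_{e'}/\mu_j}\;z_{e',k-1}\Big]_{e'\in\mathrm{out}(j)}, \tag{5}
$$

with $v_\alpha=1$ at level 1. The matrices $A_\alpha$ have $d$ rows and independent $N(0,1/d)$ entries. The input $X_j$ of client $j$ consists of the matrices it owns. Order the items by level, breaking ties arbitrarily.

Let $A_\alpha[e']$ be the block of columns belonging to $e'$. The forward computation has $\lambda_i=[\lambda_e]_{e\in\mathrm{out}(i)}$ and

$$
x_e^{(1)}=\lambda_e,\qquad
x_{e'}^{(t+1)}=\sum_{e\in\mathrm{in}(j)}\sqrt{\mu_e/\mu_j}\,A_{e,T+1-t}[e']^\top x_e^{(t)}\quad(e'\in\mathrm{out}(j)).
$$

Set $f_j=\sum_{e\in\mathrm{in}(j)}\sqrt{\mu_e}\langle z_{e,1},x_e^{(T)}\rangle$. By (2), $u_e^{(t)}=\sqrt{\mu_e}z_{e,T+1-t}$, so $\mathrm d_\lambda f=[\sqrt{\mu_e}z_{e,T}]_e$. We evaluate at $\lambda=0$, where all forward messages vanish.

Induction gives $\mathbb E\|z_\alpha\|^2=1$ and $\mathbb E\|z_\alpha\|^4\le(1+2/d)^T$. Hence $\mathbb E(\|z_\alpha\|^2-1)^2\le4T/d$. Let $\bar z_\alpha=z_\alpha\mathbf 1\{\|z_\alpha\|\le2\}$, and form $\bar v_\alpha$ from these vectors as in (5). Then $\|\bar v_\alpha\|\le2$. Since $A_\alpha$ is independent of lower levels, $\|\bar z_\alpha-A_\alpha\bar v_\alpha\|_{L^2}=o$.

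### B.3 What a Client Knows

For $0\le s\le R+1$, let $M_{i,s}$ contain the messages sent or received by $i$ before round $s$. Its *view* is $\mathcal V_{i,s}=(X_i,M_{i,s})$.

For an item α with receiver $i$, define nested orthogonal projectors, starting with $P_{\alpha,0}=0$. To obtain $P_{\alpha,s}$, compress $\mathbb E[\bar z_\alpha\bar z_\alpha^\top\mid\mathcal V_{i,s}]$ to $\ker P_{\alpha,s-1}$ and add its $p$ leading eigenvectors. Since the trace is at most 4,

$$
(I-P_{\alpha,s})\,\mathbb E[\bar z_\alpha\bar z_\alpha^\top\mid\mathcal V_{i,s}]\,(I-P_{\alpha,s})\preceq\kappa I. \tag{6}
$$

For $s=0$, this holds because $\bar z_\alpha$ is rotation invariant given $X_i$.

By (F1), the law of the other inputs $X_{-i}$ given the view depends only on $M_{i,s}$. We may therefore choose the eigenvectors as measurable functions of $M_{i,s}$ and the lower-level matrices of $i$. Extend these functions to impossible transcripts by arbitrary nested orthonormal choices.

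For an item $\alpha=(e,k)$ with $k\ge2$ and owner $j$, put

$$
Q_{\alpha,s}=\bigoplus_{e'\in\mathrm{out}(j)}P_{(e',k-1),s},\qquad r_{\alpha,s}=(I-Q_{\alpha,s})\bar v_\alpha .
$$

Let $B_{\alpha,s}$ be the matrix of chosen basis vectors of the range of $Q_{\alpha,s}$. By (6) and Cauchy–Schwarz,

$$
\mathbb E[r_{\alpha,s}r_{\alpha,s}^\top\mid\mathcal V_{j,s}]\preceq\kappa I. \tag{7}
$$

Define the receiver's and the owner's remaining uncertainty by

$$
\rho_\alpha(s)=\mathbb E\|(I-P_{\alpha,s})\bar z_\alpha\|^2,\qquad
\sigma_\alpha(s)=\mathbb E\|r_{\alpha,s}\|^2=\sum_{e'\in\mathrm{out}(j)}\frac{\mu_{e'}}{\mu_j}\rho_{e',k-1}(s). \tag{8}
$$

Both lie in $[0,1]$. Finally, let $U_{\alpha,s}$ consist of:

- $M_{j,s}$ and the messages that $j$ sends in round $s$, if there is such a round;
- the matrices of $j$ that precede α;
- the products $A_\beta B_{\beta,s}$ for all other items β of $j$, including α.

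Thus $U_{\alpha,s}$ is a function of $\mathcal V_{j,s}$.

**Lemma 2.** Write $U=U_{\alpha,s}$. Let ξ be a function of $(U,X_{-j})$ with $Q_{\alpha,s}\xi=0$ and $\mathbb E[\xi\xi^\top\mid U]\preceq\kappa'I$. Then

$$
\mathbb E\Big[\|\xi\|^2D\big(A_\alpha\xi/\|\xi\|\ \big|\ U,X_{-j}\big)\Big]\le2\kappa'nRbd .
$$

*Proof.* Let $M$ be the messages in $U$. By (F1), $X_j$ and $X_{-j}$ are independent given $M$. They remain independent given $U$, which adds only functions of $(M,X_j)$.

Fix a value of $M$, and complete each $B_{\beta,s}$ to an orthogonal matrix $O_\beta$ depending only on lower-level matrices. The triangular map $(A_\beta)\mapsto(A_\beta O_\beta)$ preserves the Gaussian prior. Let $Y$ be the columns of $A_\alpha O_\alpha$ outside $A_\alpha B_{\alpha,s}$. Under the prior, $Y$ is Gaussian and independent of the matrix components of $U$.

By the chain rule, the expected relative entropy of $Y$ given $U$ is at most $I(X_j;M)\le2nRbd$. Apply (F3) conditionally on $U$. ∎

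**Lemma 3.** Let α have level at least 2, and let $0\le a\le s\le R+1$. Put $\psi=P_{\alpha,s}\bar z_\alpha-A_\alpha Q_{\alpha,a}\bar v_\alpha$. Then $\|\psi\|_{L^2}=O(1)$ and

$$
\sigma_\alpha(a)-\rho_\alpha(s)=2\,\mathbb E\big\langle\psi,A_\alpha(Q_{\alpha,s}-Q_{\alpha,a})\bar v_\alpha\big\rangle-\mathbb E\|\psi\|^2+o. \tag{9}
$$

In particular, taking $a=s$ gives

$$
\sigma_\alpha(s)\le\rho_\alpha(s)+o. \tag{10}
$$

*Proof.* Drop the index α. Apply Lemma 2 to $r_s$, using (7). By (F2), there is $g\sim\gamma$, independent of $(U_s,X_{-j})$, with

$$
\mathbb E\big\|Ar_s-\|r_s\|g\big\|^2\le4\kappa nRb .
$$

Thus $\mathbb E\|Ar_s\|^2=\sigma(s)+o$, and likewise at time $a$. Since $\psi=P_s\bar z-A\bar v+Ar_a$, its $L^2$ norm is bounded.

The vector ψ lies in the sum of the ranges of $P_s$ and $AQ_s$. This space is determined by $(U_s,X_{-j})$ and has dimension at most $np(R+1)$. The projection of $g$ onto it has $L^2$ norm $o$. Hence $\mathbb E\langle\psi,Ar_s\rangle=o$.

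Finally, $(I-P_s)\bar z=Ar_a-\psi$ up to $L^2$ error $o$. Expand the squared norm and substitute $r_a=r_s+(Q_s-Q_a)\bar v$. ∎

### B.4 A Cut Inequality with Deadlines

The *space-time graph* has vertices $(i,s)$ for $1\le s\le R+1$. It has memory arcs $(i,s)\to(i,s+1)$, and transmission arcs $(i,s)\to(j,s+1)$ for all $(i,j)\in\mathcal E$.

A *demand* is a triple $(\alpha,a,s)$, where α has level at least 2 and $0\le a<s\le R+1$. Its *gain* is $\sigma_\alpha(a)-\rho_\alpha(s)$. This measures how much more the receiver $i$ knows at time $s$ than the owner $j$ knew at time $a$. Its *demand arc* is $(i,s)\to(j,a+1)$.

**Lemma 4.** Let $\mathcal D$ be a set of demands in which the intervals $(a,s]$ belonging to any one item are disjoint. Let $F$ be a set of transmission arcs. Suppose that deleting $F$ and adding the arcs of $\mathcal D$ leaves an acyclic graph. Then the total gain of $\mathcal D$ is at most $24b|F|+1$.

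*Proof.* We may assume that all gains are positive. By averaging over partitions $[n]=V_1\cup V_2$, we can retain a quarter of the gain while keeping only demands with receiver in $V_1$ and owner in $V_2$. We show that their gain is at most $6b|F|+o$.

**Rounding.** For each item of level at least 2, consider the increments

$$
h_t=(Q_t-Q_{t-1})\bar v=r_{t-1}-r_t .
$$

Round their coordinates in the chosen basis toward zero, with total error at most $\sqrt\kappa$. Replace the result by zero if its norm is below θ. Call the result $\tilde h_t$, and put $c_t=\|\tilde h_t\|$. By orthogonality and (7),

$$
\|h_t-\tilde h_t\|\le2\theta,\qquad\sum_tc_t^2\le4,\qquad
\mathbb E[\tilde h_t\tilde h_t^\top\mid\mathcal V_{j,t-1}]\preceq9\kappa I. \tag{11}
$$

When $c_t>0$, define $w_{\alpha,t}=A_\alpha\tilde h_t/c_t$. All terms involving $w_{\alpha,t}$ are taken to be zero when $c_t=0$.

Also round the basis coordinates of every $P_{\alpha,s}\bar z_\alpha$, with total error at most θ. Call the list of all rounded coordinates the *advice*. It has $N^{O(1)}p\log p=o\cdot d$ bits and determines every $c_t$.

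**Revealing the execution.** Let $W$ consist of the advice and the messages on $F$. First reveal $W$ and the inputs of $V_1$. Then visit the vertices in a topological order. At $(j,t)$, if $j\in V_2$, reveal its vectors $w_{\alpha,t}$ in item order. Then, for any $j$, reveal its outgoing messages of round $t$.

Let $\mathcal F_{\alpha,t}$ be everything revealed before $w_{\alpha,t}$. Let $\mathcal H_{\alpha,t}$ be the owner's local history: the advice, $M_{j,t}$, and the vectors that $j$ has already revealed. It is determined by $\mathcal F_{\alpha,t}$, because each incoming message either belongs to $W$ or comes from an earlier vertex.

Compare this with the experiment in which $W$ is an independent uniform string, used in place of the true advice and the messages on $F$. The true law has density at most $2^{|W|}$ with respect to this reference law. By (F1), the reference conditional law of $w_{\alpha,t}$ given $\mathcal F_{\alpha,t}$ depends only on $\mathcal H_{\alpha,t}$. The chain rule for relative entropy therefore gives

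$$
\sum_{\alpha,t}I(w_{\alpha,t};\mathcal F_{\alpha,t}\mid\mathcal H_{\alpha,t})\le|W|\ln2. \tag{12}
$$

The history $\mathcal H_{\alpha,t}$ is a function of $U_{\alpha,t-1}$, $X_{-j}$ and the advice. Indeed, the first two determine $M_{j,t}$. Revealed vectors of items before α can be computed from their matrices. The other revealed vectors can be computed from the products $A_\beta B_{\beta,t-1}$.

Conditioning on the advice increases expected relative entropy by at most its length. Convexity, (11) and Lemma 2 with $\xi=\tilde h_t$ now yield

$$
\mathbb E\,D(w_{\alpha,t}\mid\mathcal H_{\alpha,t})\le18\kappa nRbd/\theta^2+o\cdot d=o\cdot d .
$$

Adding these bounds to (12) bounds $\sum\mathbb E\,D(w_{\alpha,t}\mid\mathcal F_{\alpha,t})$. With $m_{\alpha,t}=\mathbb E[w_{\alpha,t}\mid\mathcal F_{\alpha,t}]$, fact (F2) gives

$$
\sum_{\alpha,t}\mathbb E\|m_{\alpha,t}\|^2\le2b|F|\ln2+o. \tag{13}
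$$

**Charging the gains.** Fix a retained demand $(\alpha,a,s)$. Let $\tilde\psi$ be the rounded value of $P_s\bar z$, minus $\sum_{t\le a}c_tw_{\alpha,t}$.

The first term is determined once $(i,s)$ is reached, because $i\in V_1$. The demand arc puts $(i,s)$ before $(j,a+1)$. Thus $\tilde\psi$ is determined by $\mathcal F_{\alpha,t}$ for every $t>a$.

Since $\mathbb E\|A_\alpha\|_{\mathrm{op}}^2=O(n)$, rounding changes (9) by $o$. Consequently,

$$
\sigma_\alpha(a)-\rho_\alpha(s)
=2\sum_{t=a+1}^s\mathbb E\big[c_t\langle\tilde\psi,m_{\alpha,t}\rangle\big]-\mathbb E\|\tilde\psi\|^2+o
\le4\sum_{t=a+1}^s\mathbb E\|m_{\alpha,t}\|^2+o .
$$

Here we used $2c_t\langle\tilde\psi,m\rangle\le c_t^2\|\tilde\psi\|^2/4+4\|m\|^2$ and $\sum_tc_t^2\le4$. Sum over the disjoint intervals and apply (13), noting that $8\ln2<6$. ∎

### B.5 Completing the Proof

Sums over $k$ below run from 2 to $T$.

**The total lag is small.** Put $\ell_\alpha(s)=\max\{\rho_\alpha(s)-\sigma_\alpha(s),0\}$. Since μ is a circulation, (8) gives

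$$
\sum_e\mu_e\sigma_{e,k}(s)=\sum_e\mu_e\rho_{e,k-1}(s). \tag{14}
$$

Telescoping and using (10), we obtain

$$
\sum_e\mu_e\sum_k\ell_{e,k}(s)\le2\qquad\text{for every }s. \tag{15}
$$

**Every client must learn much of its input to (5).** Write the output blocks as $\sqrt{\mu_e}\hat z_e$. Let $P=P_{(e,T),R+1}$. Let $u$ be the unit vector along $(I-P)\hat z_e$, or zero if that vector vanishes. Pointwise,

$$
\|(I-P)\bar z_{e,T}\|^2\le\|z_{e,T}-\hat z_e\|^2+\langle u,(I-P)\bar z_{e,T}\rangle^2 .
$$

The last term has expectation at most κ by (6). Use this inequality when the protocol succeeds, and the bound $\|z_{e,T}\|^2$ otherwise. Since $\mathbb E\big|\|\mathrm d_\lambda f\|^2-1\big|=o$,

$$
\sum_e\mu_e\rho_{e,T}(R+1)\le\tfrac23\cdot\tfrac14+\tfrac13+o=\tfrac12+o .
$$

By (10) and (14), the same bound holds at every level.

Let $\beta_j=\sum_k\sigma_{e,k}(R+1)$ for any $e\in\mathrm{in}(j)$. The choice of $e$ does not matter, and $\min_j\beta_j\le T/2+o$. Consider the random walk that leaves $j$ along $e'$ with probability $\mu_{e'}/\mu_j$, and let $\Lambda$ be its transition matrix. Summing (8) and (10) over levels gives $\beta\ge\Lambda\beta-2$.

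By optional stopping, $\beta_{j'}-\beta_j$ is at most twice the expected hitting time from $j$ to $j'$. Link $e$ recurs with mean time $1/\mu_e\le2n^3$, so all expected hitting times are at most $2n^4$. As $T\ge100n^4$,

$$
\beta_j\le0.55\,T\qquad\text{for every }j. \tag{16}
$$

**Choosing deadlines.** Define

$$
H_e=1+\Big\lfloor\frac{10}T\sum_{s=1}^R\sum_k\ell_{e,k}(s)\Big\rfloor .
$$

By (15),

$$
\sum_e\mu_eH_e\le1+20R/T. \tag{17}
$$

For each $e$, some residue class modulo $H_e$ in $\{1,\ldots,R\}$ carries total lag at most $T/10$. Its members, together with $0$ and $R+1$, divide time into intervals of length at most $H_e$. Create a demand for each interval and each item $(e,k)$.

For one item, the sum of the gains is at least $\sigma(0)-\sigma(R+1)$ minus the lags at the right endpoints. We have $\sum_k\sigma_{e,k}(0)\ge0.99T$. By (15), $\sum_k\ell_{e,k}(R+1)\le4n^3\le0.04T$. With (16), the total gain on $e$ is at least $0.3T$.

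Keep the demands of positive gain. Assign each a nonnegative *weight* at most its gain, so that every link has total weight exactly $T/4$.

Some acyclic subgraph of $\mathcal G$ contains half the links. Apply Lemma 4 to its demands, with $F$ containing all transmission arcs. This gives $|\mathcal E|T/8\le24b|\mathcal E|R+1$, and hence

$$
bR=\Omega(T). \tag{18}
$$

**Turning the dual solution into a cut.** Let $\Gamma=O(\log(nT)\log\log(nT))$ be the factor in (F4) for the space-time graph, and put $K=2\Gamma$. Define

$$
\tau_e=\min\{y(C):e\in C,\ |C|\le KH_e\},
$$

with value ∞ if there is no such cycle. Fix a finite $\tau>0$, and suppose that $l\ge1$ links satisfy $\tau_e\ge\tau$. Add the demand arcs of these links, whose total weight is $lT/4$. Assign costs and lengths as follows.

| Arc | Cost | Length |
|---|---|---|
| Memory | Too large to be selected | $0$ |
| Transmission on $e$ | $24b$ | $y_e/\tau$ |
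| Demand on $e$ | Its weight | $y_e/\tau+1/K$ |

We claim that every cycle has length at least 1. A cycle must contain a demand arc, and the claim is clear if it contains at least $K$ of them.

Otherwise, let $e$ have the largest $H_e$ among its demand arcs. Each demand arc goes back in time by at most $H_e-1$, and every other arc advances time by 1. So the cycle has at most $KH_e$ arcs. A demand arc has the same spatial direction as its forward link. Forgetting time therefore gives a closed walk in $\mathcal G$ through $e$. This walk contains a cycle through $e$ with at most $KH_e$ links, whose $y$-weight is at least τ. The claim follows.

Take the feedback arc set supplied by (F4). Each demand is either removed, and pays its weight, or survives and is covered by Lemma 4. The total weight is thus at most the cost of the set plus 1:

$$
\frac{lT}4\le\Gamma\Big(\frac{24bR}\tau+\frac T{4\tau}+\frac{lT}{4K}\Big)+1 .
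$$

Using $K=2\Gamma$ and (18), we obtain $\tau=O(\Gamma bR/(lT))$. This bounds the $l$-th largest $\tau_e$, and in particular shows that it is finite. Summing over $l\le n^2$ gives $\sum_e\tau_e=O(\Gamma\log n\cdot bR/T)$.

Finally, (4), (17) and (18) give

$$
\chi\le\sum_e\tau_e+2K\sum_e\mu_eH_e=O\big(\Gamma\log n\cdot bR/T\big).
$$

Rearranging proves Theorem 2. ∎

## C Extensions of Theorem 2

### C.1 Proof of Corollary 1

Color the links so that distinct links have different colors whenever their tails lie in a common closed in-neighborhood. Greedy coloring uses $O(\Delta^3)$ colors. Divide the model into two halves, each with one block of dimension $d'=\Omega(d/\Delta^3)$ per color. We embed the hard computation of dimension $d'$ in (1).

After its local step in round $t$, client $i$ will hold $(|\mathrm{out}(i)|+1)x_e^{(t)}$ in the block of each outgoing link $e$. These blocks lie in half $t\bmod2$, and all other blocks are zero. After mixing, the head of $e$ holds exactly $x_e^{(t)}$ in that block, by the coloring rule.

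Starting from $z_i=0$, a loss bilinear in $x$ and $\lambda_i$ creates the required first state. Each later local step is a linear map $L$ from one half to the other. On vectors supported in the source half, $L$ agrees with the symmetric matrix $L+L^\top$. The instance loss

$$
\frac{\omega_i}{2\eta}\,x^\top(I-L-L^\top)x
$$

makes the gradient step equal to $z_i\mapsto(L+L^\top)z_i$. The outer cost is linear in the final model.

Messages of $bd$ bits have $O(\Delta^3b)d'$ bits. Apply Theorem 2, increasing $c_0$ if necessary. ∎

### C.2 Proof of Corollary 2

Repeating a message for $B$ rounds simulates one round of $\mathcal G$. Applying this to Algorithm 1 gives the upper bound. Applying it to the hard computation embeds $\lfloor T/B\rfloor$ levels in $T$ rounds. Every protocol on the time-varying network can also run on $\mathcal G$, which gives the lower bound. ∎

## D Proof of Theorem 3

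Assume $n\ge4$, since smaller networks can flood everything. By Assumption 2, flooding takes at most $S$ rounds. The clients can flood the links of each forward round and split their reversals into Δ bipartite matchings. It suffices to implement Algorithm 2 for one matching, padded to a permutation, in $O(S(\delta^{-2}\log^2n+n/q))$ rounds. We then evaluate (2) for $t=T,\ldots,1$.

**Scattering.** In one batch, each client launches at most $\delta d/4$ copies of words. For $S$ rounds, each copy takes an independent Push-Sum step, chosen with public coins. The expected load at any client is at most $d/4$. By a Chernoff bound, it exceeds $d/2$ with probability at most $e^{-d/12}$.

Each message also records its sender, the sender's out-degree and the local number of the outgoing link. The clients flood these records for $S$ further rounds. Everyone can then reconstruct the route of every copy.

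Suppose a copy ends at a client that it had probability $w\ge\delta/n$ of reaching. Declare it *valid* with probability $\delta/(nw)$, using public coins. Copies are then independently valid with probability δ, and each valid destination is uniform.

**Choosing keepers.** Send $\lceil2\delta^{-1}\ln n\rceil$ copies of each word. The first valid destination is its keeper. This succeeds with probability at least $1-n^{-2}$. For each keeper and addressee, retain $\lfloor(1-2n^{-2})d/n\rfloor$ words. Set all other words aside for flooding. We check below that these quotas can be met.

**One stage.** Inductively, each keeper has the same number $N_j$ of words of every type of size $j$, and at most $d/j$ words in total.

For a word of type $J$, send $\lceil12j\delta^{-1}\ln n\rceil$ copies. Let $J'$ be the first $j$ distinct valid destinations outside $J$. Since $j\le n/2$, the complement of $J$ contains $j$ disjoint groups of size at least $n/(4j)$. Each group is missed with probability at most $n^{-3}$. Thus $J'$ exists with probability at least $1-n^{-2}$, and by symmetry it is then uniform.

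For each keeper and ordered pair $(J,J')$, retain

$$
\Big\lfloor(1-2n^{-2})N_j\Big/\binom{n-j}j\Big\rfloor
$$

words, and set the rest aside. Pair the retained words of $(J,J')$ with those of $(J',J)$. Their XORs satisfy the inductive hypothesis for $2j$.

Each keeper launches $O(d\delta^{-1}\log n)$ copies in this stage. This takes $O(\delta^{-2}\log n)$ batches. There are $O(\log n)$ stages, for a total of $O(S\delta^{-2}\log^2n)$ rounds.

**Meeting the quotas.** A *class* is a keeper together with a pair $(J,J')$, or with an addressee in the initial step. Each step has at most $n(2en/q)^q$ classes. As long as the number of words per class is at least $n^2$, a step sets aside at most a $3n^{-2}$ fraction of its words.

Since $(1-3n^{-2})^{1+\log_2n}\ge1/2$, induction shows that every stage starts with at least $nd/(2j)\ge d$ words. The expected size of each class is therefore at least $d/(2n(2en/q)^q)$. Its quota is smaller than its expectation by a relative margin of at least $n^{-2}$.

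For sufficiently large $c_0$, Chernoff and union bounds show that all quotas and load limits hold, over all $T\Delta$ matchings, with probability at least $1-\epsilon$.

**Flooding and decoding.** At most $nd/q$ words remain at the end, and at most $9d/n$ were set aside. Flooding them in groups of $\Theta(d)$ takes $O(Sn/q)$ rounds.

We show by downward induction that each client knows every word whose type contains it. This is immediate for flooded words. Any other word of type $J$ was XORed with a partner that every member of $J$ had seen. The XOR has type $J\cup J'$, so each member of $J$ knows it and can cancel the partner. At types of size one, every client recovers its vector exactly. ∎
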